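# Matrix Completion with Informative Missingness and No Valid Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate-assisted methods for matrix completion with informative missingness rely on shadow variables, which affect the response but not its chance of being observed. We show that no covariate needs to have this property. Each entry may have its own unknown missingness mechanism, depending on the response and on its own unknown set of $k$ covariates. We consider a generalized linear model with a low-rank intercept matrix and an unknown sparse covariate effect. We assume continuous covariates with a known distribution, bounded parameters, comparable observation rates, and fixed $k$, rank and sparsity. Suppose that $2k+1$ covariates have effects bounded away from zero, and that the response model satisfies an analytic non-rationality condition, as the logistic, probit and Poisson models do. Then a polynomial-time procedure recovers an $n\times m$ matrix, $n\ge m$, from about $N$ observed entries at the minimax mean squared error rate $n/N$. For Gaussian responses with a known covariate effect, the minimax rate is instead $(n/N)^{1/(2k+1)}$. With only $2k$ relevant covariates, consistent recovery is impossible in both the logistic and the Gaussian model.

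**keywords:** matrix completion, informative missing, shadow variable, identifiability, minimax rate

## 1. Motivation and Introduction

Suppose that $n$ customers may rate $m$ restaurants. Let $Y_{ij}$ be the opinion of customer $i$ about restaurant $j$, let $R_{ij}$ indicate that it is reported, and let $\mathbf X_{ij}$ be a long vector of recorded covariates. People decide whether to write a review partly on the basis of what they would say, so the reported opinions form a biased sample. Jin, Ma and Jiang (2022) proposed to remove this bias without modeling the reporting decision. They assume that $\mathbf X_{ij}$, or a designated part of it, is independent of $R_{ij}$ given $Y_{ij}$ and the other covariates. Such covariates are called shadow variables, and they underlie much of the literature on nonignorable missing data.

The difficulty is that almost any covariate matters to somebody. One customer reviews only expensive meals, another only nearby places, and a third only after a long wait. Then price, distance and waiting time all fail to be shadow variables. It is more plausible that any single decision depends on only a few covariates, although we do not know which ones and they change from entry to entry.

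We show that this weaker assumption is enough. Let each decision depend on the response and on at most $k$ covariates, and let $N$ be the order of the number of observed entries. We assume continuous covariates with a known distribution, bounded parameters and comparable observation rates, and we keep $k$, the rank and the sparsity fixed. There are three findings.

1. If $2k+1$ covariates affect the response appreciably, and the analytic response model has no rational score or likelihood ratio, then the unknown mechanisms cost only a constant factor. The minimax rate is $n/N$, and it is attained in polynomial time without knowing the covariate effect or its support.
2. The Gaussian linear model is much harder. With the covariate effect known, its minimax rate is $(n/N)^{1/(2k+1)}$.
3. In the logistic and Gaussian models, $2k+1$ cannot be replaced by $2k$.

The threshold resembles the majority rule for invalid instruments (Kang et al., 2016). That rule works because two competing explanations of the data must share a valid instrument. Here there are $mn$ mechanisms, each is used once, and their average can depend on every covariate, so a different argument is needed.

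Section 2 introduces the model and the estimator, and Section 3 gives the statistical results. Section 4 presents the algorithm, and Section 5 checks the conditions in standard models. We discuss earlier work in Section 6 and conclude in Section 7. The proofs are in the Appendix.

## 2. Methodology

Let $n\ge m$. The triples $(\mathbf X_{ij},Y_{ij},R_{ij})$ are independent, and we observe all $(\mathbf X_{ij},R_{ij},R_{ij}Y_{ij})$. The vector $\mathbf X_{ij}$ has a known density $g$ on $[-1,1]^p$. Given $\mathbf X_{ij}$, the response has density
$$f(y,\Theta_{0ij}+\boldsymbol\beta_0^{\rm T}\mathbf X_{ij})$$
with respect to a measure $\nu$ on $\mathbb R$. The function $f$ is known, $\boldsymbol\Theta_0$ has rank at most $r$, and $\boldsymbol\beta_0$ has at most $s$ nonzero entries. All entries of both are at most $a$ in absolute value.

A *mechanism of order $k$* is a function with values in $[0,1]$ of the form
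$$\pi(y,\mathbf x)=\sum_{S\subset\{1,\dots,p\},\,|S|\le k}\pi_S(y,\mathbf x_S),$$
where the $\pi_S$ are bounded and measurable. We assume that
$$\Pr(R_{ij}=1\mid Y_{ij}=y,\mathbf X_{ij}=\mathbf x)=\rho\,\pi_{ij}(y,\mathbf x), \tag{1}$$
where $\rho\in(0,1]$ and the $\pi_{ij}$ are unknown mechanisms of order $k$. This covers arbitrary functions of $y$ and $k$ covariates, mixtures of such functions, and rules that inspect $k$ covariates adaptively. The $\pi_{ij}$ need not be smooth, everywhere positive, or related to each other.

The density of an observed entry is $\rho\pi_{ij}fg$. Dividing it by the true $fg$ leaves a function with no interaction among $k+1$ covariates. We estimate the parameters by making such interactions vanish.

Let $d=\min(2s,p)$. For a set $T$ of $d$ coordinates, let $g_T(\mathbf x)$ be the conditional density of $\mathbf x_T$ given the other coordinates. Fix a compact set $\mathcal Y_0$ of response values with $0<\nu(\mathcal Y_0)<\infty$. With $P_0,P_1,\dots$ the Legendre polynomials, let
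$$\mathcal H_L=\Big\{y^l\prod_{j=1}^dP_{\alpha_j}(x_j):\ l+\|\boldsymbol\alpha\|_1\le L,\ \|\boldsymbol\alpha\|_0\ge k+1\Big\}.$$
For $h\in\mathcal H_L$ define
$$\psi^{T,h}_{ij}(t,\mathbf b)=\frac{R_{ij}\,I(Y_{ij}\in\mathcal Y_0)\,h(Y_{ij},\mathbf X_{ij,T})}{f(Y_{ij},t+\mathbf b^{\rm T}\mathbf X_{ij})\,g_T(\mathbf X_{ij})}.$$
Every summand of $\pi_{ij}$ omits a variable in which $h$ integrates to zero. Therefore
$$E\psi^{T,h}_{ij}(\Theta_{0ij},\boldsymbol\beta_0)=0\quad\text{for all }T,h,i,j. \tag{2}$$

Let $\boldsymbol\Psi^{T,h}(\boldsymbol\Theta,\mathbf b)$ be the matrix with entries $\psi^{T,h}_{ij}(\Theta_{ij},\mathbf b)$. Let $\mathcal G=[-a,a]\cap n^{-4}\mathbb Z$, and let $\mathcal B$ be the set of $s$-sparse vectors in $\mathcal G^p$. Our estimator is
$$(\widehat{\boldsymbol\Theta},\widehat{\boldsymbol\beta})\in\underset{{\rm rank}(\boldsymbol\Theta)\le r,\ \|\boldsymbol\Theta\|_{\max}\le a,\ \mathbf b\in\mathcal B}{\operatorname{argmin}}\ \max_{|T|=d,\ h\in\mathcal H_L}\|\boldsymbol\Psi^{T,h}(\boldsymbol\Theta,\mathbf b)\|_{op}. \tag{3}$$
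No mechanism is estimated. Problem (3) is not convex, and Section 4 gives a polynomial-time replacement with the same guarantees.

## 3. Statistical Properties

### 3.1 Additional Notation

Put $N=\rho mn$ and $\varepsilon=\sqrt{n/N}$. We write $\|\cdot\|_F$, $\|\cdot\|_{op}$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ for the Frobenius, spectral, nuclear and entrywise maximum norms, and $\circ$ for the entrywise product.

Let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathbb L=L^2(\mathcal Y_0\times[-1,1]^d,\nu\otimes d\mathbf x)$. Let $\mathbb V$ be the orthogonal complement of $\bigcup_L\mathcal H_L$. Thus $W\in\mathbb V$ exactly when, for almost every $y$, each term in the Legendre expansion of $W(y,\cdot)$ involves at most $k$ variables. For $\vartheta=(\theta,\boldsymbol\beta)$, write $f_\vartheta=f(y,\theta+\boldsymbol\beta^{\rm T}\mathbf x)$.

The positive constants $c$ and $C$ may change from line to line. They depend only on $k,r,s,a,f,\nu,\mathcal Y_0$, the constants $c_0,c_1$ below, and fixed tuning constants such as $L$.

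### 3.2 Conditions

**(C1)** ${\rm rank}(\boldsymbol\Theta_0)\le r$, $\|\boldsymbol\Theta_0\|_{\max}\le a$, $\|\boldsymbol\beta_0\|_0\le s$ and $\|\boldsymbol\beta_0\|_\infty\le a$, where $r\ge1$.

**(C2)** At least $2k+1$ entries of $\boldsymbol\beta_0$ have absolute value at least $c_0>0$.

**(C3)** $c_0\le g_T\le 1/c_0$ whenever $|T|=d$.

**(C4)** Model (1) holds, and $\Pr(R_{ij}=1,Y_{ij}\in\mathcal Y_0)\ge c_1\rho$ for all $i,j$, where $c_1>0$. Also $\rho m\ge1$ and $\rho n\ge\log(np)$.

**(C5)** For $y\in\mathcal Y_0$, the function $f(y,\cdot)$ is positive and real analytic on $\mathbb R$. It and all its $t$-derivatives are jointly continuous on $\mathcal Y_0\times\mathbb R$.

**(C6)** For each real pair $(\sigma,\xi)\ne(1,0)$ and $\nu$-almost every $y\in\mathcal Y_0$, neither $\partial_t\log f(y,t)$ nor $f(y,\sigma t+\xi)/f(y,t)$ is a rational function of $t$.

Condition (C3) holds for independent covariates with densities bounded above and below, and it also allows dependence. Condition (C4) makes the observation rates comparable, but an entry may be unobservable for some values of $(y,\mathbf x)$. It allows $\rho\to0$ and allows $\log p$ to be of order $\rho n$. Conditions (C5) and (C6) concern only the response model and are verified in Section 5. We need no incoherence of $\boldsymbol\Theta_0$ and no sparsity of the matrix $(\boldsymbol\beta_0^{\rm T}\mathbf X_{ij})$.

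For the lower bounds, we fix $\boldsymbol\beta_0$ and $g$, reveal them to the estimator, and define
$$\mathfrak R=\inf_{\widetilde{\boldsymbol\Theta}}\ \sup\ (mn)^{-1}E\|\widetilde{\boldsymbol\Theta}-\boldsymbol\Theta_0\|_F^2 .$$
The supremum is over $\boldsymbol\Theta_0$ and mechanisms satisfying (C1) and (C4). All lower bounds assume that $c_1$ is below a positive constant determined by $k,s,a,f,\nu,\mathcal Y_0$.

### 3.3 Identification and Statistical Guarantee

The first result concerns a single entry, so it also applies to ordinary regression with a nonignorably missing response.

**Theorem 1** *Assume (C5) and (C6), and let $\|\boldsymbol\beta\|_0\ge2k+1$. Let $\pi,\pi'$ be mechanisms of order $k$, with $\pi$ not almost everywhere zero on $\mathcal Y_0\times[-1,1]^p$. If*
$$\pi(y,\mathbf x)f(y,\theta+\boldsymbol\beta^{\rm T}\mathbf x)=\pi'(y,\mathbf x)f(y,\theta'+\boldsymbol\beta'^{\rm T}\mathbf x)$$
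*almost everywhere on that set, then $(\theta',\boldsymbol\beta')=(\theta,\boldsymbol\beta)$.*

Theorem 1 has no exceptional parameter values and places no restriction on $\boldsymbol\beta'$. It is proved in Appendices A and B.

For estimation we need a quantitative form, with one test function that works for all mechanisms at once. Let $\mathcal P'=[-a,a]^{d+1}$, and let $\mathcal P$ be the compact set of $(\theta,\boldsymbol\beta)\in\mathcal P'$ for which $\boldsymbol\beta$ satisfies (C2). For $c_2>0$, let
$$\Pi=\{\pi\in\mathbb V:\ 0\le\pi\le1,\ \langle\pi,1\rangle\ge c_2\}.$$

**Lemma 1** *Assume (C5) and (C6). There are an integer $L_0$ and polynomial maps $\mathbf K_h:\mathbb R^{2d+2}\to\mathbb R^{d+1}$ such that, with $\kappa=1$,*
$$\sum_{h\in\mathcal H_{L_0}}(\vartheta-\vartheta')^{\rm T}\mathbf K_h(\vartheta,\vartheta')\,\langle h,\pi f_\vartheta/f_{\vartheta'}\rangle\ \ge\ \|\vartheta-\vartheta'\|_2^{\kappa+1} \tag{4}$$
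*for all $\vartheta\in\mathcal P$, $\vartheta'\in\mathcal P'$ and $\pi\in\Pi$.*

Since $\mathbf K_h$ does not depend on $\pi$, we can add (4) over entries with unrelated mechanisms without losing the low-rank structure.

**Theorem 2** *Assume (C1)–(C6), and let $L$ be a sufficiently large constant. With probability at least $1-1/n$,*
$$\frac{\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta_0\|_F^2}{mn}+\|\widehat{\boldsymbol\beta}-\boldsymbol\beta_0\|_2^2\le C\,\frac nN .$$
*Moreover, $c\,n/N\le\mathfrak R\le C\,n/N$.*

The proof is in Appendices C and D. The same upper bound follows for the average squared error of all $mn$ linear predictors. The lower bound holds even when the mechanism is known. If $f$ has locally bounded Fisher information, it also holds when entries are missing completely at random. We do not claim that the rate for $\widehat{\boldsymbol\beta}$ alone is optimal.

**Remark 1** *The rank may grow if computation is ignored. Under (C1)–(C6) with $n\ge2$, a search over a finite net attains the bound $Crn\log(n)/N$ with probability at least $1-1/n$, where $C$ does not depend on $r$. See Appendix D.*

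### 3.4 The Gaussian Model and the Threshold

The Gaussian model $f(y,t)\propto\exp\{-(y-t)^2/2\}$ has a linear score and violates (C6). This changes the rate.

**Theorem 3** *In the Gaussian model, assume (C1)–(C4) and let $\boldsymbol\beta_0$ be known. Use (3) with $\mathcal B=\{\boldsymbol\beta_0\}$ and $L=4k+2$. With probability at least $1-1/n$,*
$$(mn)^{-1}\|\widehat{\boldsymbol\Theta}-\boldsymbol\Theta_0\|_F^2\le C(n/N)^{1/(2k+1)}.$$
*Moreover, $c(n/N)^{1/(2k+1)}\le\mathfrak R\le C(n/N)^{1/(2k+1)}$.*

For example, let $k=1$. A root mean squared error $\eta$ requires order $\eta^{-6}$ observations per row with Gaussian responses, compared with $\eta^{-2}$ with binary responses.

**Theorem 4** *In the logistic or the Gaussian model, assume (C1), (C3) and (C4). If $\|\boldsymbol\beta_0\|_0\le2k$, then $\mathfrak R\ge a^2/2$, however large $N$ is.*

**Remark 2** *Neither part of (C6) can be dropped. Let $y_0\in\mathcal Y_0$ be an atom of $\nu$, and assume (C1)–(C5). If the score at $y_0$ is a ratio of polynomials of degree at most $k$, then $\mathfrak R\ge c(n/N)^{1/3}$. If $f(y_0,\sigma t+\xi)/f(y_0,t)$ is such a ratio, then suitable mechanisms make $(\theta,\boldsymbol\beta)$ and $(\sigma\theta+\xi,\sigma\boldsymbol\beta)$ indistinguishable.*

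These statements are proved in Appendix E.

## 4. Computational Algorithm and Convergence

We make the problem convex by replacing each $\Theta_{ij}$ with a probability measure $\mu_{ij}$ on $[-a,a]$. For an array of functions $\varphi=(\varphi_{ij})$, let $\mu[\varphi]$ be the matrix with entries $\int\varphi_{ij}\,d\mu_{ij}$. It is linear in $\mu$.

The rank constraint is relaxed through the factorization norm
$$\gamma_2(\mathbf M)=\min\Big\{\max_i\|\mathbf u_i\|_2\max_j\|\mathbf v_j\|_2:\ M_{ij}=\mathbf u_i^{\rm T}\mathbf v_j\Big\}$$
and its dual $\gamma_2^*$. Both are computable by semidefinite programming (Lee et al., 2008). Define the scaled Chebyshev polynomials
$$\tau_q(t)=c_\tau(1+q)^{-4r-2}\cos\{q\arccos(t/a)\},\qquad q\ge0,$$
where $c_\tau\le1$ is the constant of Lemma A.4.

Given $\mathbf b\in\mathcal B$, a center $\bar{\boldsymbol\Theta}$ and a radius $\delta$, put $e_{ij}(t)=t-\bar\Theta_{ij}$ and $\lambda=C_\lambda\sqrt{\rho n}$. Let $\psi$ range over the arrays $\psi_{ij}(t)=\psi^{T,h}_{ij}(t,\mathbf b)$. Define the convex function
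$$\Lambda(\mu)=\max_{0\le q\le n,\ \psi}\ \max\left\{\gamma_2(\mu[\tau_q]),\ \frac{\|\mu[e\tau_q]\|_*}{\delta},\ \frac{\|\mu[\psi\tau_q]\|_{op}}{\lambda},\ \frac{\gamma_2^*(\mu[e\psi\tau_q])}{\lambda\delta}\right\}. \tag{5}$$

Set $\kappa=1$ in the setting of Theorem 2, and $\kappa=2k+1$ in that of Theorem 3. For each $\mathbf b\in\mathcal B$, start from $\bar{\boldsymbol\Theta}=\mathbf 0$ and $\delta=(\sqrt r+2\sqrt s)a\sqrt{mn}$. Repeat the following steps while $\delta\ge C_*\varepsilon^{1/\kappa}\sqrt{mn}$.

1. Minimize $\Lambda$, to additive accuracy 1, over arrays $\mu$ supported on $\mathcal G$.
2. If the resulting value exceeds 3, discard $\mathbf b$.
3. Otherwise replace $\bar{\boldsymbol\Theta}$ by the best rank-$r$ approximation of $\mu[t]$, and halve $\delta$.

Return any pair $(\bar{\boldsymbol\Theta},\mathbf b)$ that was not discarded, or zero if there is none.

**Theorem 5** *Assume the conditions of Theorem 2 or of Theorem 3, with $\rho$ known. Choose $C_\lambda\ge1$ and then $C_*\ge1$ to be sufficiently large constants. With probability at least $1-1/n$, the output satisfies the error bound of that theorem. Given routines for evaluating $f$ and $g_T$, the running time is polynomial in $n$ and $p$ for fixed $k,r,s,L$.*

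The proof is in Appendix F. No good initial value is needed. The exponent of the running time grows with $s$, because $\mathcal B$ is enumerated.

## 5. Examples

Condition (C5) is clear in each example. For (C6) we use two facts about a nonzero rational function. The logarithm of its absolute value is $O(\log|t|)$ as $|t|\to\infty$. If it has finite limits at $+\infty$ and $-\infty$, they are equal.

**Logistic and probit models.** Let $f(1,t)=G(t)$, where $G$ is the logistic or normal distribution function. The score is positive and decays faster than any power at $+\infty$, so it is not rational. Suppose that $G(\sigma t+\xi)/G(t)$ is rational. Its behavior at $+\infty$ excludes $\sigma<0$. As $t\to-\infty$, $\log G(t)$ equals $t+o(1)$ or $-t^2/2+O(\log|t|)$, respectively. This forces $\sigma=1$, and also $\xi=0$ in the probit case. In the logistic case the two limits are $e^\xi$ and 1, so again $\xi=0$.

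The value $y=0$ is symmetric. We may take $\mathcal Y_0=\{1\}$, so the results apply when only positive responses are ever reported. They also cover ordinal logistic and probit ratings with known cut points, with $\mathcal Y_0$ the two extreme categories.

**Poisson model.** Let the mean be $e^t$, and let $\mathcal Y_0$ be a finite set of counts. The score is $y-e^t$. The log likelihood ratio $e^t-e^{\sigma t+\xi}+y\{(\sigma-1)t+\xi\}$ grows exponentially in absolute value unless $(\sigma,\xi)=(1,0)$.

**Linear model with logistic errors.** Here $f(y,t)=[2\cosh\{(y-t)/2\}]^{-2}$, and $\mathcal Y_0$ is an interval. The score has different limits at $\pm\infty$. Since $\log f=-|y-t|+o(1)$, a rational likelihood ratio requires $(\sigma,\xi)=(1,0)$ or $(-1,2y)$. For a given pair, the second case concerns only one $y$. So logistic errors give the rate $n/N$, while Gaussian errors do not when $k\ge1$.

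## 6. Related Work

The rate $rn/N$ for uniformly sampled noisy matrices is known up to logarithms (Koltchinskii et al., 2011). The response model used here, and the idea of correcting informative missingness in a matrix through covariates, are due to Jin et al. (2022). Their main assumption corresponds to $k=0$, and they note that a designated subvector of shadow variables would suffice. Their framework allows discrete covariates and growing sparsity, which ours does not. We do not use their error bounds.

Li et al. (2024) and A et al. (2025) avoid covariates by assuming an observation probability of the form $a_{ij}\pi(y)$, with one function $\pi$ for the whole matrix. They obtain nearly optimal rates up to an unidentified shift, or shift and scale. Bhattacharya and Chatterjee (2022) and Chen et al. (2026) link the missingness to the underlying matrix or its latent factors, rather than to the realized noise. None of these models covers (1).

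In regression, shadow variable methods were developed by Tang et al. (2003), Zhao and Shao (2015), and Miao and Tchetgen Tchetgen (2016), among others. Chen et al. (2021) and Wang et al. (2021) search for a shadow variable, assuming that one exists for the whole population. Miao et al. (2016) obtain identification without one under parametric or monotone mechanisms. The majority rule of Kang et al. (2016) concerns a single set of invalid instruments shared by all units.

Several of our tools have well-known precedents. Criterion (3) is modeled on the matrix Dantzig selector (Candès and Plan, 2011). Turning an identifiability inequality into a convex relaxation follows the sum-of-squares approach surveyed by Raghavendra et al. (2018). Slow rates caused by singular information appear in Rotnitzky et al. (2000), and exponents like those of Theorem 3 arise for finite mixtures (Heinrich and Kahn, 2018). Appendix A uses standard devices of differential algebra.

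## 7. Conclusion

A bound on the number of covariates behind each reporting decision can replace the shadow variable assumption. Under (C1)–(C6), this replacement leaves the minimax rate unchanged, while Gaussian responses pay a polynomial price.

The results have limits. The constants in Lemma 1, including $L_0$, come from compactness and are not explicit. The algorithm shows polynomial-time attainability and has not been tested numerically. A mechanism that is logistic in a linear combination of many covariates is generally not of low order. Discrete covariates, unknown $g$, and the Gaussian upper bound with unknown $\boldsymbol\beta_0$ remain open.

# Appendix

## Appendix A. Lemmas for Theorem 1

For a function or formal power series $\phi$ in one variable, define the Hankel determinant
$$H_M(\phi)=\det\big[\phi^{(i+j+1)}/(i+j+1)!\big]_{i,j=0}^{M-1}.$$

**Lemma A.1** *A real analytic $\phi$ on $\mathbb R$ satisfies $H_M(\phi)\equiv0$ if and only if it is a ratio of polynomials of degree less than $M$. A rational formal power series over a field of characteristic zero satisfies $H_M(\phi)(0)=0$ for all large $M$.*

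Proof: Consider the Wronskian of the $2M$ functions $u^j$ and $u^j\phi(u)$, $0\le j<M$. Replacing $u^j$ by $(u-u_0)^j$ does not change it, and shows that its value at $u_0$ is a fixed nonzero multiple of $H_M(\phi)(u_0)$. Analytic functions are linearly dependent exactly when their Wronskian vanishes identically. This gives the first claim. If $Q\phi=P$ with $Q\neq0$ and both degrees less than $M$, the coefficients of $u^M,\dots,u^{2M-1}$ in $Q\phi$ vanish. This is a linear relation among the columns of the Hankel matrix at zero. ∎

Write $\partial_j=\partial/\partial x_j$ and $\partial_S=\prod_{j\in S}\partial_j$. Derivatives are taken in the sense of distributions. The dimension $d$ in the next lemma is arbitrary.

**Lemma A.2** *Let $\boldsymbol\beta\in\mathbb R^d$ satisfy $\|\boldsymbol\beta\|_0\ge2k+1$, and put $u=\boldsymbol\beta^{\rm T}\mathbf x$. Let $F$ have one of the following forms, with $\phi$ and $\chi$ real analytic on $\mathbb R$.*

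*(a) $F=\phi(u)$, where $\phi$ is not rational.*

*(b) $F=\phi(u)\chi(w)$, where $w=\mathbf b^{\rm T}\mathbf x$, $\mathbf b$ is not a multiple of $\boldsymbol\beta$, $\phi$ and $\chi$ are positive, and $\phi'/\phi$ is not rational.*

*If $B\in L^2((-1,1)^d)$ and $\partial_S^2B=\partial_S^2(FB)=0$ whenever $|S|=k+1$, then $B=0$.*

Proof: In case (a), omit every mention of $w$, $\mathbf b$ and $\gamma$ below.

*Step 1. If $\beta_j\ne0$, the determinant $H_M(F)$ taken in the variable $x_j$ is not identically zero.* In case (a) this is Lemma A.1. In case (b), suppose that it vanishes. Then $z\mapsto\phi(u+\beta_jz)\chi(w+b_jz)$ is a ratio of polynomials of degree less than $M$, for every $(u,w)$. Divide the function for $(\xi,0)$ by that for $(0,0)$. It follows that $\{\phi(\cdot+\xi)/\phi-1\}/\xi$ is a ratio of polynomials of degree less than $2M$, so its determinant $H_{2M}$ vanishes. Letting $\xi\to0$ gives $H_{2M}(\phi'/\phi)\equiv0$, contrary to Lemma A.1.

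*Step 2. Reduction to algebra.* Let $\mathcal M$ be the fraction field of the ring of everywhere defined real analytic functions of $(u,w)$. Let $\mathcal D$ be the ring of differential operators in $\mathbf x$ with coefficients in $\mathcal M$. Let $\mathcal I$ be the left ideal generated by the operators $\partial_S^2$ and $\partial_S^2F$, $|S|=k+1$, where $F$ acts by multiplication.

If $1\in\mathcal I$, clear denominators on the left and apply the resulting identity to $B$. A nonzero analytic function times $B$ is then zero, so $B=0$. It remains to show that $1\notin\mathcal I$ is impossible.

Suppose that $1\notin\mathcal I$. Let $\mathcal N$ be the quotient of $\mathcal D$ by a maximal left ideal containing $\mathcal I$. This is a simple module. Let $B_0$ be the class of 1, and let $A_0=FB_0$. Both are nonzero and are annihilated by every $\partial_S^2$.

Choose constant vector fields $D_u,D_w$ dual to $u,w$, and write
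$$\partial_j=\beta_jD_u+b_jD_w+\zeta_j .$$
The constant vector field $\zeta_j$ annihilates $u$ and $w$, so it is central in $\mathcal D$. By Schur's lemma, each real polynomial in $\boldsymbol\zeta=(\zeta_j)$ acts on $\mathcal N$ either as zero or invertibly. These operators therefore generate a field $\mathbb K\supset\mathbb R$, whose action on $\mathcal N$ commutes with $\mathcal D$. We now regard $\boldsymbol\zeta$ as a vector in $\mathbb K^d$.

*Step 3. The majority argument.* Over an algebraic closure of $\mathbb K$, let
$$Z=\{(\alpha,\gamma):\ \|\alpha\boldsymbol\beta+\gamma\mathbf b+\boldsymbol\zeta\|_0\le k\}.$$
This is the common zero set of the $\partial_S^2$, viewed as polynomials in $(D_u,D_w)$. By the Nullstellensatz, every polynomial over $\mathbb K$ that vanishes on $Z$ has a power that annihilates $A_0$ and $B_0$. In particular, $Z$ is nonempty. It is a finite union of affine subspaces defined over $\mathbb K$, on each of which $d-k$ specified coordinates of $\alpha\boldsymbol\beta+\gamma\mathbf b+\boldsymbol\zeta$ vanish.

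Two points of $Z$ with the same $\gamma$ coincide. Otherwise a nonzero multiple of $\boldsymbol\beta$ would be a difference of two $k$-sparse vectors. Hence $Z$ is one point in case (a). In case (b), any line in $Z$ takes every value of $\gamma$, so $Z$ is either one line or a finite set.

Suppose that $Z$ is one point or one line. Then some coordinate $j$ with $\beta_j\ne0$ vanishes on all of $Z$. Thus $\partial_j^MB_0=\partial_j^M(FB_0)=0$ for some $M$. Leibniz's rule gives
$$\sum_{l=0}^{M-1}\frac{\partial_j^{M+i-l}F}{(M+i-l)!}\cdot\frac{\partial_j^lB_0}{l!}=0,\qquad 0\le i<M .$$
By Step 1, the coefficient matrix is invertible over $\mathcal M$. So $B_0=0$, a contradiction.

*Step 4. The finite case.* We are left with case (b) and a finite set $Z=\{(\alpha_l,\gamma_l)\}\subset\mathbb K^2$ with distinct $\gamma_l$. A nonzero polynomial in $D_u$ and one in $D_w$ annihilate $B_0$. Therefore finitely many of the $D_u^iD_w^jB_0$ generate $\mathcal N$ over the commutative ring $\mathcal R=\mathcal M\otimes_{\mathbb R}\mathbb K$.

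A nonzero finitely generated module has a simple quotient. So there are a field $\mathbb K'$, a ring homomorphism $\iota:\mathcal R\to\mathbb K'$, and a nonzero additive map $\ell:\mathcal N\to\mathbb K'$ with $\ell(\varphi A)=\iota(\varphi)\ell(A)$. The map $\iota$ is injective on the fields $\mathcal M$ and $\mathbb K$, and we identify $\mathbb K$ with its image. For $A\in\mathcal N$, define the formal power series
$$\widetilde A(U,W)=\sum_{i,j}\ell(D_u^iD_w^jA)\frac{U^iW^j}{i!\,j!}.$$
Define $\widetilde\varphi$ for $\varphi\in\mathcal M$ in the same way, using $\iota$. These maps respect derivatives and, by Leibniz's rule, products. The first is $\mathbb K$-linear.

Since $\ell\ne0$, we have $\widetilde B_0\ne0$, and so $\widetilde A_0=\widetilde\phi(U)\widetilde\chi(W)\widetilde B_0\ne0$. A power of the ideal of $Z$ annihilates both series. Each therefore has the form $\sum_le^{\alpha_lU+\gamma_lW}Q_l(U,W)$ with polynomials $Q_l$.

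Consider the identity $\widetilde\phi\,\widetilde B_0=\widetilde\chi^{-1}\widetilde A_0$. Because the $\gamma_l$ are distinct, some polynomial in $\partial_W$ removes all terms of $\widetilde B_0$ but one, and leaves that one nonzero. Apply it to both sides, divide by the remaining factor $e^{\gamma_lW}$, and compare the coefficients of a suitable power of $W$. This shows that
$$\widetilde\phi\in\mathcal S:=\sum_{\alpha\in\mathbb K'}\mathbb K'(U)\,e^{\alpha U}.$$
The same argument applied to $\widetilde\phi^{-1}\widetilde A_0=\widetilde\chi\,\widetilde B_0$ gives $\widetilde\phi^{-1}\in\mathcal S$.

The exponentials are linearly independent over $\mathbb K'(U)$. Their exponents form a torsion-free abelian group, which can be ordered. Comparing the highest and lowest terms in $\widetilde\phi\,\widetilde\phi^{-1}=1$ shows that $\widetilde\phi$ has only one term. Hence $\widetilde\phi'/\widetilde\phi$ is rational. By Lemma A.1, for large $M$,
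$$\iota\{H_M(\phi'/\phi)\}=H_M(\widetilde\phi'/\widetilde\phi)(0)=0 .$$
Since $\iota$ is injective on $\mathcal M$, we get $H_M(\phi'/\phi)\equiv0$. Then $\phi'/\phi$ is rational, a contradiction. ∎

## Appendix B. Proof of Theorem 1

Suppose that the parameters differ, and put $F_y=f(y,\theta+\boldsymbol\beta^{\rm T}\mathbf x)/f(y,\theta'+\boldsymbol\beta'^{\rm T}\mathbf x)$.

If $\boldsymbol\beta'=\sigma\boldsymbol\beta$, then $F_y=f(y,t)/f(y,\sigma t+\xi)$, where $t=\theta+\boldsymbol\beta^{\rm T}\mathbf x$, $\xi=\theta'-\sigma\theta$ and $(\sigma,\xi)\ne(1,0)$. By (C6), $F_y$ has form (a) of Lemma A.2 for almost every $y\in\mathcal Y_0$. If $\boldsymbol\beta'$ is not a multiple of $\boldsymbol\beta$, then $F_y$ has form (b) for almost every such $y$.

Every $\partial_S$ with $|S|=k+1$ annihilates both $\pi(y,\cdot)$ and $F_y\pi(y,\cdot)=\pi'(y,\cdot)$. Lemma A.2 gives $\pi=0$ almost everywhere, a contradiction. ∎

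The same proof applies to any $\pi,\pi'\in\mathbb V$, because $\partial_S$ annihilates every term of their Legendre expansions.

## Appendix C. Lemmas for Theorems 2, 3 and 5

**Proof of Lemma 1.** We may assume that $\Pi$ is nonempty. Let $\widetilde{\mathbf x}=(1,\mathbf x^{\rm T})^{\rm T}$. Taylor's formula gives
$$f_\vartheta/f_{\vartheta'}=1+(\vartheta-\vartheta')^{\rm T}\widetilde{\mathbf x}\;\omega,\qquad \omega=f_{\vartheta'}^{-1}\int_0^1(\partial_tf)\big(y,\{\vartheta'+z(\vartheta-\vartheta')\}^{\rm T}\widetilde{\mathbf x}\big)\,dz .$$
The function $\omega$ depends continuously on $(\vartheta,\vartheta')$ in the supremum norm. It equals the score when $\vartheta=\vartheta'$.

Fix a pair in $\mathcal P\times\mathcal P'$. If $\vartheta\ne\vartheta'$, let $\mathcal U$ contain only the unit vector in the direction $\vartheta-\vartheta'$. Otherwise let $\mathcal U$ be the whole unit sphere. Let $\mathcal C\subset\mathbb L^{d+1}$ be the closed convex hull of
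$$\{\mathbf v(\mathbf v^{\rm T}\widetilde{\mathbf x})\pi:\ \mathbf v\in\mathcal U,\ \pi\in\Pi\}.$$
It is bounded, and hence weakly compact. The measure of $\{|\mathbf v^{\rm T}\widetilde{\mathbf x}|\le\eta\}$ tends to zero with $\eta$, uniformly over unit vectors. Hence $\langle(\mathbf v^{\rm T}\widetilde{\mathbf x})^2,\pi\rangle\ge c$ on $\Pi$. Every $\mathbf W\in\mathcal C$ thus satisfies $\langle\widetilde{\mathbf x}^{\rm T}\mathbf W,1\rangle\ge c$, and is nonzero.

We claim that $\omega\mathbf W\notin\mathbb V^{d+1}$ for every $\mathbf W\in\mathcal C$.

* Let $\vartheta\ne\vartheta'$. Since $\Pi$ is convex and weakly compact, $\mathbf W=\mathbf v(\mathbf v^{\rm T}\widetilde{\mathbf x})\pi$ for some $\pi\in\Pi$. Then $\omega\mathbf W\in\mathbb V^{d+1}$ would give $\pi f_\vartheta/f_{\vartheta'}\in\mathbb V$, which Appendix B excludes.
* Let $\vartheta=\vartheta'$. The equation $\partial_S\pi=0$ implies $\partial_S^2(x_j\pi)=0$. Passing to limits, each component of $\mathbf W(y,\cdot)$ is annihilated by every $\partial_S^2$, for almost every $y$. If $\omega\mathbf W\in\mathbb V^{d+1}$, then Lemma A.2(a), applied to the score, gives $\mathbf W=0$. This is impossible.

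The projection of $\omega\mathcal C$ onto $(\mathbb V^\perp)^{d+1}$ is therefore a weakly compact convex set that omits zero. Separate it strictly from zero, and approximate the separating vector by polynomials. We obtain $\mathbf G$, with components in the span of some $\mathcal H_L$, such that
$$\langle\mathbf v^{\rm T}\mathbf G,\ (\mathbf v^{\rm T}\widetilde{\mathbf x})\,\omega\pi\rangle\ge3\qquad(\mathbf v\in\mathcal U,\ \pi\in\Pi). \tag{6}$$

By continuity, the same $\mathbf G$ gives the lower bound 2 at all nearby pairs of distinct points, with $\mathbf v$ the direction of their difference. This includes neighborhoods of diagonal pairs, where (6) covers every direction. A finite partition of unity on $\mathcal P\times\mathcal P'$ yields $\mathbf G=\sum_{h\in\mathcal H_{L_0}}\mathbf K_h(\vartheta,\vartheta')h$, with continuous $\mathbf K_h$ and lower bound 2 at all pairs of distinct points. Uniform approximation of the $\mathbf K_h$ by polynomials keeps the lower bound 1. Multiplying by $\|\vartheta-\vartheta'\|_2^2$ and using $\langle h,\pi\rangle=0$ gives (4). ∎

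**Lemma A.3** *In the Gaussian model, (4) holds with $\kappa=2k+1$ and $L_0=4k+2$ for all pairs $\vartheta=(\theta,\boldsymbol\beta)$, $\vartheta'=(t,\boldsymbol\beta)$ in $\mathcal P$. The $\mathbf K_h$ are polynomials in $(\theta,t)$ whose degrees and coefficients are bounded uniformly in $\boldsymbol\beta$.*

Proof: Put $\Delta=\theta-t$, so that $f_\vartheta/f_{\vartheta'}=\exp\{\Delta(y-\boldsymbol\beta^{\rm T}\mathbf x)-(\theta^2-t^2)/2\}$. Choose a set $J$ of $2k+1$ coordinates with $|\beta_j|\ge c_0$. Let $w_j=1-x_j^2$, $A_j=w_j'$ and $B_j=\Delta\beta_jw_j-w_j'$. Then
$$\int_{-1}^1A_j\,dx_j=0,\qquad\int_{-1}^1B_j\,e^{-\Delta\beta_jx_j}\,dx_j=0 .$$
Expand the product
$$\prod_{j\in J}(A_j+B_j)=\Delta^{2k+1}\prod_{j\in J}\beta_jw_j ,$$
and let $G$ be the sum of the terms with at least $k+1$ factors $A_j$. It lies in the span of $\mathcal H_{4k+2}$, with coefficients polynomial in $\Delta$. Every other term has at least $k+1$ factors $B_j$, so its product with $f_\vartheta/f_{\vartheta'}$ is orthogonal to $\mathbb V$. Therefore
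$$\langle G,\pi f_\vartheta/f_{\vartheta'}\rangle=\Delta^{2k+1}\Big(\prod_{J}\beta_j\Big)\Big\langle\prod_Jw_j,\ \pi f_\vartheta/f_{\vartheta'}\Big\rangle .$$
The last inner product is at least some $c>0$ on $\Pi$. Indeed, $f_\vartheta/f_{\vartheta'}$ is bounded below, and $\prod_Jw_j$ is small only on a set of small measure. Take the first coordinates of the $\mathbf K_h$ to be the coefficients of $G/(c\prod_J\beta_j)$, and set the other coordinates to zero. ∎

We use two standard properties of $\gamma_2$ (Lee et al., 2008): it is submultiplicative under $\circ$, and $\|\mathbf M\circ\mathbf A\|_{op}\le\gamma_2(\mathbf M)\|\mathbf A\|_{op}$. By duality,
$$\Big|\sum_{ij}M_{ij}A_{ij}B_{ij}\Big|\le\gamma_2(\mathbf M)\|\mathbf A\|_{op}\|\mathbf B\|_* . \tag{7}$$
In particular, $\|\mathbf M\circ\mathbf B\|_*\le\gamma_2(\mathbf M)\|\mathbf B\|_*$ and $\gamma_2^*(\mathbf A\circ\mathbf B)\le\|\mathbf A\|_{op}\|\mathbf B\|_*$.

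**Lemma A.4** *Let ${\rm rank}(\boldsymbol\Theta)\le r$ and $\|\boldsymbol\Theta\|_{\max}\le a$. Then $\gamma_2(\boldsymbol\Theta)\le ra$. For some $c_\tau>0$ depending only on $r$ and $a$, the entrywise images satisfy $\gamma_2\{\tau_q(\boldsymbol\Theta)\}\le1$ for every $q$.*

Proof: Among the square submatrices of order ${\rm rank}(\boldsymbol\Theta)$, choose one with the largest absolute determinant. Cramer's rule expresses every row through the chosen rows, with coefficients in $[-1,1]$. Thus $\Theta_{ij}=\mathbf u_i^{\rm T}\mathbf v_j$ with $\mathbf u_i\in[-1,1]^r$ and $\mathbf v_j\in[-a,a]^r$. This proves the first claim.

Let $\varphi$ have derivatives of orders $0,\dots,2r+1$ bounded by $M$ on $[-a,a]$. Extend it by its Taylor polynomials at the endpoints. Multiply $\varphi(\mathbf u^{\rm T}\mathbf v)$ by a fixed smooth cutoff equal to one on $[-1,1]^r\times[-a,a]^r$, and expand it in a Fourier series on a larger cube. The coefficient at $\mathbf z\in\mathbb Z^{2r}$ is at most $CM(1+\|\mathbf z\|_2)^{-2r-1}$, which is summable.

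Each real Fourier mode gives a matrix of the form $\{\cos(\alpha_i+\alpha_j')\}$, whose $\gamma_2$ norm is at most one. Hence $\gamma_2\{\varphi(\boldsymbol\Theta)\}\le CM$. For the $q$th Chebyshev polynomial, Markov's inequality gives $M\le C(1+q)^{4r+2}$. ∎

All upper bounds are trivial for bounded $n$, because the errors are bounded and $n/N\ge1/n$. We therefore take $n$ large from now on.

Fix $c_2=c_0c_1/\sup f$, where the supremum is over $y\in\mathcal Y_0$ and $|t|\le(s+1)a$. Let $l_0$ bound the degrees of the corresponding $\mathbf K_h$. For $l\le l_0$ and each array $\psi$ in (5), expand on $[-a,a]$
$$t^l\{\psi_{ij}(t)-E\psi_{ij}(t)\}=\sum_{q\ge0}(1+q)^{-3}\,\Xi^q_{ij}\,\tau_q(t). \tag{8}$$
By (C3) and (C5), each derivative of $t^l\psi_{ij}(t)$ is bounded by $R_{ij}$ times a constant depending on its order. Its $q$th Chebyshev coefficient is thus at most $CR_{ij}(1+q)^{-4r-5}$. So $\boldsymbol\Xi^q$ has independent centered entries, bounded by $C$ and with variance at most $C\rho$.

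Let $\mathbf b^\circ\in\mathcal B$ be $\boldsymbol\beta_0$ rounded toward zero. In the Gaussian setting, let $\mathbf b^\circ=\boldsymbol\beta_0$.

**Lemma A.5** *For large $C_\lambda$, there is an event $\mathcal A$ of probability at least $1-1/n$ on which*
$$\|\boldsymbol\Xi^q\|_{op}\le\lambda\qquad\text{and}\qquad\|\boldsymbol\Psi^{T,h}(\boldsymbol\Theta_0,\mathbf b^\circ)\|_{op}\le\lambda$$
*for all $q\le n$, $l\le l_0$, $\mathbf b\in\mathcal B$, $T$ and $h$.*

Proof: Let an $n\times m$ matrix have independent centered entries, bounded by $M$ and with variance at most $v$. By Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016), applied to its symmetric dilation, its spectral norm exceeds $5\sqrt{vn}+z$ with probability at most $2n\exp(-cz^2/M^2)$.

Apply this to the $\boldsymbol\Xi^q$ and, using (2), to the $\boldsymbol\Psi^{T,h}(\boldsymbol\Theta_0,\boldsymbol\beta_0)$. There are at most $(np)^C$ matrices, and $\log(np)\le\rho n$. A union bound makes all their norms at most $\lambda/2$. Replacing $\boldsymbol\beta_0$ by $\mathbf b^\circ$ changes the norm by at most $Cn^{-3}$. ∎

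**Lemma A.6** *Assume the conditions of Theorem 2 or 3, and let $\mathcal A$ hold. Let $\mathbf b\in\mathcal B$, $\delta\ge1$, $\|\bar{\boldsymbol\Theta}-\boldsymbol\Theta_0\|_*\le\delta$ and $\sqrt{mn}\|\mathbf b-\boldsymbol\beta_0\|_2\le\delta$. For any array $\mu$ of probability measures on $[-a,a]$, put*
$$\mathcal E^2=(mn)^{-1}\sum_{ij}\int(t-\Theta_{0ij})^2d\mu_{ij}(t)+\|\mathbf b-\boldsymbol\beta_0\|_2^2 .$$
*If $\Lambda(\mu)\le3$, then $\mathcal E^{\kappa+1}\le C\varepsilon\delta/\sqrt{mn}$.*

Proof: Choose $T$ containing the supports of $\boldsymbol\beta_0$ and $\mathbf b$. Put $\vartheta_{ij}=(\Theta_{0ij},\boldsymbol\beta_{0,T})$ and $\vartheta'=(t,\mathbf b_T)$. Let $\bar\pi_{ij}$ be the average of $\pi_{ij}$ over the marginal law of the covariates outside $T$. By (C3) and (C4), $\bar\pi_{ij}\in\Pi$. For each fixed $(t,\mathbf b)$,
$$E\psi_{ij}^{T,h}(t,\mathbf b)=\rho\,\langle h,\bar\pi_{ij}f_{\vartheta_{ij}}/f_{\vartheta'}\rangle. \tag{9}$$
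Integrate (4) against $\mu_{ij}$, sum over the entries, and use Jensen's inequality. This gives
$$N\mathcal E^{\kappa+1}\le\sum_h\sum_{ij}\int(\vartheta_{ij}-\vartheta')^{\rm T}\mathbf K_h(\vartheta_{ij},\vartheta')\,E\psi^{T,h}_{ij}(t,\mathbf b)\,d\mu_{ij}(t).$$
This inequality is deterministic, so $\mu$ and $\mathbf b$ may depend on the data.

Expand $\mathbf K_h$ in powers of $\Theta_{0ij}$ and $t$, and write $\Theta_{0ij}-t=(\Theta_{0ij}-\bar\Theta_{ij})-e_{ij}(t)$. The right side becomes a linear combination, of bounded length and with bounded coefficients, of terms
$$\sum_{ij}\Gamma_{ij}\,\mu[t^lE\psi]_{ij}\qquad\text{and}\qquad\sum_{ij}\Gamma'_{ij}\,\mu[e\,t^lE\psi]_{ij}. \tag{10}$$
Here $\boldsymbol\Gamma'$ is an entrywise power of $\boldsymbol\Theta_0$. The matrix $\boldsymbol\Gamma$ is such a power multiplied either entrywise by $\boldsymbol\Theta_0-\bar{\boldsymbol\Theta}$, or by one coordinate of $\boldsymbol\beta_0-\mathbf b$. Lemma A.4 and (7) give $\gamma_2(\boldsymbol\Gamma')\le C$ and $\|\boldsymbol\Gamma\|_*\le C\delta$.

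Write $E\psi=\psi-(\psi-E\psi)$. The monomial $t^l$ is a fixed combination of $\tau_0,\dots,\tau_l$. So the last two quantities in (5) bound the contribution of $\psi$ to (10) by $C\lambda\delta$.

For $\psi-E\psi$, use (8). When $q\le n$, inequality (7), Lemma A.5 and the first two quantities in (5) give
$$\Big|\sum_{ij}\Gamma_{ij}\,\Xi^q_{ij}\,\mu[\tau_q]_{ij}\Big|+\Big|\sum_{ij}\Gamma'_{ij}\,\Xi^q_{ij}\,\mu[e\tau_q]_{ij}\Big|\le C\lambda\delta ,$$
and the weights $(1+q)^{-3}$ are summable. The terms of (8) with $q>n$ total at most $Cn^{-2}$. Since $|\Gamma_{ij}|$ and $|\Gamma'_{ij}e_{ij}|$ are at most $C\delta$, these terms contribute at most $C\delta\le C\lambda\delta$.

Hence $N\mathcal E^{\kappa+1}\le C\lambda\delta$. The claim follows from $\lambda/N=C_\lambda\varepsilon/\sqrt{mn}$. ∎

The last lemma is a form of Assouad's argument. Write $f_\pm=f(y,\pm\Delta/2+\boldsymbol\beta_0^{\rm T}\mathbf x)$, where $0<\Delta\le2a$.

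**Lemma A.7** *Let $\mathcal Y_1\subset\mathcal Y_0$ be a fixed set of positive measure. Let $\pi_\pm$ be mechanisms of order $k$ that lie in $[c,1/2]$ for $y\in\mathcal Y_1$ and vanish otherwise. If $\sup|\pi_+f_+-\pi_-f_-|\le c'\varepsilon$ for a small enough constant $c'$, then $\mathfrak R\ge\Delta^2/8$.*

Proof: Both mechanisms satisfy (C4) when $c_1$ is small. Compare the two laws of the data from one entry. The observed part contributes at most $C\rho(c'\varepsilon)^2$ to the squared Hellinger distance, because $\pi_\pm f_\pm$ is bounded below on $\mathcal Y_1$. The same bound holds for the missing part, because $\Pr(R_{ij}=0\mid\mathbf X_{ij})\ge1/2$. Since $\rho\varepsilon^2=1/m$, the two laws of a whole row are within total variation distance $1/2$.

Assign an independent uniform sign to each row, and use the corresponding intercept and mechanism throughout the row. The resulting matrix has rank one. Conditionally on the other signs, the Bayes squared error for each entry is at least $(\Delta^2/4)(1-1/2)$. ∎

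## Appendix D. Proof of Theorem 2

We prove the upper bound for both values of $\kappa$. On $\mathcal A$, the minimum in (3) is at most $\lambda$. Let $\mu_{ij}$ be the point mass at $\widehat\Theta_{ij}$, and take
$$\bar{\boldsymbol\Theta}=\widehat{\boldsymbol\Theta},\qquad\mathbf b=\widehat{\boldsymbol\beta},\qquad\delta=\max(1,\sqrt{2rmn}\,\mathcal E).$$
The matrices in (5) that involve $e$ vanish. Lemma A.4 and (7) then give $\Lambda(\mu)\le1$. Since $\widehat{\boldsymbol\Theta}-\boldsymbol\Theta_0$ has rank at most $2r$, Lemma A.6 applies. If $\delta=1$, then $\mathcal E\le\varepsilon\le\varepsilon^{1/\kappa}$. Otherwise $\mathcal E^{\kappa+1}\le C\varepsilon\mathcal E$. In both cases
$$\mathcal E^2\le C(n/N)^{1/\kappa}. \tag{11}$$
The error is bounded and $\Pr(\mathcal A^c)\le1/n\le n/N$, so (11) also holds in expectation.

For the lower bound, use Lemma A.7 with $\pi_\pm=I(y\in\mathcal Y_0)/4$ and $\Delta=c\varepsilon$. If the Fisher information is locally bounded, the squared Hellinger distance is at most $C\rho\Delta^2$ for $\pi_\pm\equiv1$ as well, and the same proof applies. ∎

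**Proof of Remark 1.** Constants here do not depend on $r$, and we may assume $r\le n$. For each possible support of $\boldsymbol\beta_0$, take an $n^{-4}$-net in the maximum norm, inside the set of parameters with that support that satisfy (C1) and (C2). By the factorization in Lemma A.4 and $\log p\le n$, the union $\mathcal F$ of these nets can be chosen with $\log|\mathcal F|\le Crn\log n$.

For $z=(\boldsymbol\Theta,\boldsymbol\beta)$ and $z'=(\boldsymbol\Theta',\boldsymbol\beta')$ in $\mathcal F$, choose $T$ containing both supports. Put $\vartheta_{ij}=(\Theta_{ij},\boldsymbol\beta_T)$, define $\vartheta'_{ij}$ likewise, and let
$$D^2=\sum_{ij}\|\vartheta_{ij}-\vartheta'_{ij}\|_2^2,\qquad S(z,z')=\sum_{ij,h}(\vartheta_{ij}-\vartheta'_{ij})^{\rm T}\mathbf K_h(\vartheta_{ij},\vartheta'_{ij})\,\psi_{ij}^{T,h}(\Theta'_{ij},\boldsymbol\beta').$$
The contributions of the entries are independent and bounded, with total variance at most $C\rho D^2$. By Bernstein's inequality, with probability at least $1-1/n$, all pairs satisfy $|S-ES|\le\rho D^2/4+Crn\log n$.

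Let $z^\circ$ be the net point with the true support that approximates the truth. Equations (2), (4) and (9) give $ES(z,z^\circ)\le C$ and $ES(z^\circ,z')\ge\rho D^2-C$. Let $\widehat z$ minimize $\max_z\{S(z,z')-\rho D^2/2\}$ over $z'\in\mathcal F$. This criterion is at most $Crn\log n$ at $z^\circ$, and hence at $\widehat z$. Taking $z=z^\circ$ gives $\rho D^2(z^\circ,\widehat z)\le Crn\log n$, which is the claim. ∎

## Appendix E. Proofs of Theorems 3 and 4

Put $u=\boldsymbol\beta_0^{\rm T}\mathbf x$. In the Gaussian model, $f_+/f_-=e^z$ with $z=\Delta(y-u)$.

**Proof of Theorem 3.** The upper bound is (11). For the lower bound, we use the diagonal Padé approximant of the exponential function (Baker and Graves-Morris, 1996). It provides a polynomial $Q$ of degree $k$ with $Q(0)=1$ and
$$e^zQ(-z)-Q(z)=O(z^{2k+1})\qquad(z\to0).$$
Take $\pi_\pm=I(y\in\mathcal Y_0)\,Q(\mp z)/4$. These are polynomials of degree $k$ in $\mathbf x$, so they have order $k$. For small $\Delta$, they lie in $[1/8,1/2]$ on $\mathcal Y_0$, and $|\pi_+f_+-\pi_-f_-|\le C\Delta^{2k+1}$. Lemma A.7 with $\Delta=c\varepsilon^{1/(2k+1)}$ proves the claim. ∎

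This lower bound remains valid if each mechanism must depend on only $k$ covariates. Draw $j_1,\dots,j_k$ independently and uniformly from the support of $\boldsymbol\beta_0$, and let $z_l=\Delta(y-\|\boldsymbol\beta_0\|_0\beta_{0j_l}x_{j_l})$. Replace each power $z^l$ in $\pi_\pm$ by $z_1\cdots z_l$. For small $\Delta$, this is a valid random mechanism that depends on at most $k$ covariates and has mean $\pi_\pm$. Drawing it independently for each entry reproduces the same law of the data.

**Proof of Theorem 4.** Write $u=u_1+u_2$, where each part involves at most $k$ covariates. Take $\Delta=2a$, and let all mechanisms vanish outside $\mathcal Y_0$.

In the logistic model $f(y,t)=e^{yt}/(1+e^t)$, pair the intercept $\theta=\pm a$ with
$$\pi_\theta=c\,e^{-y\theta}(e^{-u_1}+e^{\theta+u_2}).$$
Then $\pi_\theta f(y,\theta+u)=c\,e^{yu-u_1}$, which does not depend on $\theta$. In the Gaussian model, take $\pi_+=c\,e^{-\Delta(y-u_1)}$ and $\pi_-=c\,e^{-\Delta u_2}$. In both models $\pi_+f_+=\pi_-f_-$, and Lemma A.7 gives $\mathfrak R\ge a^2/2$. ∎

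**Proof of Remark 2.** Write the rational function in lowest terms as $P/Q$. By analyticity, $Q$ has no real zero, so we may take $Q>0$.

If $P/Q$ is the score, let $\pi_\pm=cI(y=y_0)\{Q(u)\mp\Delta P(u)/2\}$. The difference $\pi_+f_+-\pi_-f_-$ is odd in $\Delta$ and has no linear term, so it is $O(\Delta^3)$. Apply Lemma A.7 with $\Delta=c\varepsilon^{1/3}$.

If $P/Q$ is the likelihood ratio, then $P>0$ as well. Pair $(\theta,\boldsymbol\beta)$ with $cI(y=y_0)P(\theta+\boldsymbol\beta^{\rm T}\mathbf x)$, and pair $(\sigma\theta+\xi,\sigma\boldsymbol\beta)$ with $cI(y=y_0)Q(\theta+\boldsymbol\beta^{\rm T}\mathbf x)$. The two laws of the data coincide. ∎

## Appendix F. Proof of Theorem 5

Work on $\mathcal A$. We first show that every candidate not yet discarded satisfies
$$\|\bar{\boldsymbol\Theta}-\boldsymbol\Theta_0\|_*\le\delta,\qquad\sqrt{mn}\,\|\mathbf b-\boldsymbol\beta_0\|_2\le\delta . \tag{12}$$
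This holds initially by (C1).

Suppose that (12) holds before a round in which $\mathbf b$ is kept, and put $\eta=\delta/\sqrt{mn}$. The loop condition gives $\delta\ge1$ and $\varepsilon\le(\eta/C_*)^\kappa$. By Lemma A.6, for large $C_*$,
$$\mathcal E\le(C/C_*^\kappa)^{1/(\kappa+1)}\eta\le\eta/(4\sqrt{2r}).$$
Jensen's inequality gives $\|\mu[t]-\boldsymbol\Theta_0\|_F\le\sqrt{mn}\,\mathcal E$. The best rank-$r$ approximation of $\mu[t]$ is within twice this distance of $\boldsymbol\Theta_0$. Its distance in nuclear norm is thus at most $2\sqrt{2rmn}\,\mathcal E\le\delta/2$. Also $\sqrt{mn}\|\mathbf b-\boldsymbol\beta_0\|_2\le\sqrt{mn}\,\mathcal E\le\delta/2$. So (12) holds after the round.

Next we show that $\mathbf b^\circ$ is never discarded. By (7), (12) and Lemmas A.4 and A.5, the point masses at the $\Theta_{0ij}$ satisfy $\Lambda\le1$. Move them to the nearest points of $\mathcal G$. The functions $\tau_q$, $\psi_{ij}$ and $e_{ij}/\delta$ have uniformly bounded values and first derivatives. Each norm in (5) is at most the sum of the absolute entries. So $\Lambda$ increases by at most $Cmn\cdot n^{-4}\le1$. The minimum over $\mathcal G$ is at most 2, and the computed value is at most 3.

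Some candidate therefore survives. At termination $\delta<C_*\varepsilon^{1/\kappa}\sqrt{mn}$, and (12) gives the error bound for every survivor.

Finally, $|\mathcal B|\le(Cpn^4)^s$, and each candidate needs $O(\log n)$ rounds. In each round, $\Lambda$ is a maximum of $O(np^d)$ efficiently computable norms of linear functions of $O(mn^5)$ variables. It has a polynomial Lipschitz constant on a product of simplices. The ellipsoid method therefore reaches additive accuracy 1 in polynomial time. ∎
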